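\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\req}{\mathcal{R}}
\newcommand{\der}{\mathcal{D}}
\newcommand{\tof}{\Rightarrow_f}
\newcommand{\tos}{\Rightarrow_s}
\newcommand{\base}{\operatorname{base}}
\newcommand{\Close}{\textsc{Close}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Splice}{\textsc{Splice}}

\begin{document}

\title{Controlling P-time event graphs with uncertain sojourn times:\\
a polynomial-time solution based on two periodic trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a P-time event graph in which the sojourn times in some places are chosen by the environment, anew for every token, within bounded intervals with positive lower bounds.
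A controller observes every firing, may react instantly, and has to respect all time windows forever.
For integer data, first-in first-out firings and loose initial conditions, we prove that the existence of such a controller can be decided in polynomial time, even if the net is unbounded and the initial marking is written in binary.
Whenever a controller exists, there is one in which each controllable transition follows either a timetable or a single timer, and which minimizes the worst-case cycle time of all transitions at once.
This controller, and the interval of periods that can be sustained in every scenario, are also computable in polynomial time.
The proof shows that all scenarios are controlled by interpolating between two periodic trajectories.
\end{abstract}
\begin{keyword}
P-time event graphs; Parametric graphs; Non-positive circuit weight; Dynamic controllability; Cycle time
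\end{keyword}

\maketitle

\section{Introduction}

A finite system of precedence constraints is solvable exactly when its precedence graph has no circuit of positive weight.
If the constraints repeat cyclically and one looks for a solution of period $\lambda$, the weights become affine functions of $\lambda$.
Finding the admissible values of $\lambda$ is the \emph{Non-positive Circuit weight Problem} (NCP) studied by Zorzenon, Komenda and Raisch~\cite{ZKR}.
Their motivation comes from P-time event graphs (P-TEGs), which model cyclic production under time windows: the NCP tells at which periods a plant can run forever without violating a window~\cite{ZKR2}.
Consistency of P-TEGs is by now known to be decidable in polynomial time~\cite{LP,MK,ZR}.

In these results, every firing time is chosen by the scheduler.
In the present paper, some processing times are only known to lie in intervals and are revealed when the operation ends.
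The scheduler must then use a causal strategy.
It is not enough to solve the NCP for the extreme processing times.
A plant may be consistent in every scenario and have no causal controller.
It may also have a controller although no period can be sustained (Example~\ref{ex:machine}).

For finitely many events, the question is the \emph{dynamic controllability} of simple temporal networks with uncertainty~\cite{VF,MMV}, which is decidable in cubic time~\cite{M14,CHR}.
Unrolling the P-TEG does not settle the infinite horizon: even without uncertainty, every finite horizon may be feasible while the infinite one is not~\cite{ZR}.
Choi and Agrawala~\cite{CA}, extending~\cite{GPS}, solved the cyclic problem for jobs that are executed in a prescribed total order with a prescribed period.
Kim and Lee~\cite{KL} analyzed the schedulability of cluster tools under bounded time variations.
Timed games~\cite{MPS} apply to bounded nets, but their state space is exponential in the number of tokens.
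To the best of our knowledge, even decidability was not known for general P-TEGs.

We solve the problem in polynomial time, in the model of Subsection~\ref{su:model} (integer data, full observation, instantaneous reaction, first-in first-out firings, loose initial conditions).
The order of the events and the period are not prescribed, and the net need not be bounded.
Markings are written in binary, so the result covers the Laurent polynomial setting singled out in~\cite[Section~6]{ZKR}.
We also show that very simple controllers are optimal.
Each controllable transition either follows a timetable, or waits for one uncertain operation until a fixed timeout and then fires after a fixed delay.

Our inference rules are a variant of those of Cairo, Hunsberger and Rizzi~\cite{CR,CHR}, and our marked arcs are the lower-case and upper-case edges used by Morris~\cite{M06}.
The new ingredient is a pair of extremal periodic trajectories, one for the shortest sojourn times and one for the longest.
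The difference of the two arranges all uncertain operations in a tree, from which the controller is read off.
The same tree shows how to shortcut derivations of exponential length.

Section~\ref{se:prelim} describes periodic graphs and the model, and Section~\ref{se:marked} introduces marked walks.
Section~\ref{se:problem} states the main theorem and the algorithm, whose correctness is proven in Section~\ref{se:correct}.
Section~\ref{se:concl} concludes.

Notation: an arc of weight $w$ from $P$ to $Q$ stands for the inequality $x_Q-x_P\le w$.
Arcs and signs are thus reversed with respect to~\cite{ZKR}, and the forbidden circuits are the negative ones.
Arithmetic is standard, and $[\beta,\alpha]$ is empty if $\alpha<\beta$.

\section{Preliminaries}\label{se:prelim}

\subsection{Periodic graphs}

An \emph{event} is a pair $P=(i,k)$ formed by a \emph{transition} $i\in\{1,\dots,n\}$ and an \emph{index} $k\in\Z$.
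We write $P+m=(i,k+m)$.
An \emph{arc} $(P,Q,w)$ has \emph{weight} $w$, and its \emph{shift} $m$ is the index of $Q$ minus that of $P$.
Its \emph{$\lambda$-weight} is $w-\lambda m$.
These quantities add up along walks.
All sets of arcs are invariant under translation.
They are stored by one representative per class, and are called finite if they have finitely many classes.
A \emph{circuit} is a walk from an event to one of its translates.

A \emph{potential of period $\lambda$} is a function $p(i,k)=p_i+\lambda k$.
It \emph{satisfies} $(P,Q,w)$ if $p(Q)-p(P)\le w$.
A walk is \emph{$p$-tight} if equality holds on all its arcs.
The following facts are standard.

\begin{proposition}[See~\cite{ZKR,MK}]\label{pr:ncp}
A finite set of arcs is satisfied by a potential of period $\lambda$ if and only if it has no circuit of negative $\lambda$-weight.
These $\lambda$ form a closed interval.
If it is nonempty, its right end is the least ratio $w/m$ of an elementary circuit with $m>0$, and its left end is the greatest ratio of one with $m<0$.
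The ends, and circuits attaining them, are computable in polynomial time.
\end{proposition}

\subsection{P-time event graphs with uncertain places}\label{su:model}

Let $x_P=x_i(k)$, $k\ge0$, be the time of firing number $k$ of transition $i$.
A place from $i$ to $j$ with $m$ initial tokens and window $[l,u]$ requires $l\le x_j(k+m)-x_i(k)\le u$.
This gives two arcs, or one if $u=+\infty$.
We allow any finite set $\req$ of \emph{requirement arcs} with integer weights.
An arc is imposed whenever both its ends have non-negative index (loose initial conditions).
We assume that $\req$ contains the arcs $(P+1,P,0)$, which say that the firings of a transition occur in order.

Some transitions are \emph{uncontrollable}.
Each such transition $c$ comes with a controllable transition $a$ and integers $0<l<u$, and
\[
x_c(k)=x_a(k)+d_c(k),\qquad d_c(k)\in[l,u],
\]
where $d_c(k)$ is chosen by the environment.\footnote{An uncertain place that holds initial tokens, or that follows an uncontrollable transition, is modeled by inserting before it a place with window $[0,0]$ and a controllable transition.}
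We call the event $C=(c,k)$ a \emph{link} and $A_C=(a,k)$ its \emph{activation}.
We write $l_C,u_C,d_C$ and $\Delta_C=u_C-l_C$, and drop the subscript when it is clear.
The arcs $(A_C,C,u_C)$ and $(C,A_C,-l_C)$ are included in $\req$.

\begin{definition}[Controllability]
A \emph{scenario} $d$ assigns a duration $d_C\in[l_C,u_C]$ to every link of non-negative index.
A \emph{strategy} assigns to every scenario real times $x_P(d)$, with $x_C=x_{A_C}+d_C$, subject to the following causality condition.
Suppose that $x_{A_C}(d)+\min(d_C,d'_C)>t$ for every link with $d_C\ne d'_C$, so that $d$ and $d'$ cannot be distinguished at time $t$.
Then $x_P(d)\le t$ implies $x_P(d')=x_P(d)$.

A strategy is \emph{winning} if it satisfies $\req$ in every scenario.
The system is \emph{controllable} if a winning strategy exists.
\end{definition}

The scenarios $d\equiv l$ and $d\equiv u$ are called \emph{fast} and \emph{slow}.
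The \emph{components} of the system are the strongly connected components of the digraph that $\req$ induces on the transitions.
Let $W\ge1$ bound the absolute values of all weights and shifts in $\req$, and let $M=(4n+2)W$.

\section{Marked walks}\label{se:marked}

Let $\der$ be the set of \emph{derivable} arcs, obtained from $\req$ by the following rules, in which $C$ is a link with activation $A$.
\begin{description}
\item[Sum.] From $(P,Q,v)$ and $(Q,R,w)$, derive $(P,R,v+w)$.
\item[Upper.] From $(P,C,\delta)$ with $\delta>\Delta_C$, derive $(P,A,\delta-u_C)$.
\item[Lower.] From $(C,R,\delta)$, derive $(A,R,l_C+\delta)$, provided that $\delta<0$, or that $R\neq C$ is a link and $\delta\le\Delta_R$.
\end{description}

\begin{lemma}[Cf.~\cite{CR,CHR}]\label{le:sound}
If a strategy satisfies the premises of a rule in every scenario, then it satisfies the conclusion in every scenario.
Hence a winning strategy satisfies all sufficiently large translates of each derivable arc.
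\end{lemma}
\begin{proof}
Sum is clear.
We show that, with both sides meant for all scenarios,
\begin{equation}\label{eq:upper}
x_C-x_P\le\delta\quad\Longrightarrow\quad x_A-x_P\le\max(\delta-u_C,-l_C).
\end{equation}
Take a scenario in which $x_P<x_A+l_C$.
Changing $d_C$ to $u_C$ cannot be detected at time $\max(x_P,x_A)$, so $x_P$ and $x_A$ do not change.
Thus $x_A+u_C-x_P\le\delta$.
This proves~\eqref{eq:upper}, and Upper follows.

For Lower, let $X=R$ if $\delta<0$, and $X=A_R$ otherwise.
Then $x_X<x_C$ in every scenario, by~\eqref{eq:upper} in the second case.
Given $d$, let $d'$ be obtained by setting $d_C$ to $l_C$.
In $d'$, both $X$ and $A$ occur before $x_A+l_C$, so they occur at the same times in $d$.
The same then holds for $R$, and $x_R-x_A\le l_C+\delta$.
\end{proof}

Applying Lower and then~\eqref{eq:upper} to $(C+1,C,0)$ shows that every winning strategy satisfies $(A_C+1,A_C,-1)$.
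\emph{From now on, these arcs are included in $\req$.}

With each link we associate two \emph{marked} arcs: the \emph{fast arc} $(A_C,C,l_C)$ and the \emph{slow arc} $(C,A_C,-u_C)$.
They hold in the fast and in the slow scenario, respectively.
Derivable arcs are called \emph{ordinary}.
Given $F$ with $\req\subseteq F\subseteq\der$, a \emph{fast walk} of $F$ uses arcs of $F$ and fast arcs.
A \emph{slow walk} of $F$ uses arcs of $F$ and slow arcs.

\begin{definition}[Reduction]
Consider a walk $LeU$, where $L$ is fast, $e$ is an ordinary arc, and $U$ is slow.
While marks of both kinds remain, let $C$ be the link of the last fast arc and $C'$ that of the first slow arc.
Stop if $C=C'$.
Otherwise, let $\delta$ be the weight of the segment from $C$ to $C'$.
\begin{itemize}
\item[-] If $\delta>\Delta_{C'}$, replace the segment and the slow arc by $(C,A_{C'},\delta-u_{C'})$.
\item[-] If $\delta\le\Delta_{C'}$, replace the fast arc and the segment by $(A_C,C',l_C+\delta)$.
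\end{itemize}
\end{definition}

Each step erases one mark, produces a derivable arc, and preserves the total weight of the walk.

\section{Problem formulation}\label{se:problem}

The \emph{worst-case cycle time} of transition $i$ under a strategy is $\sup_d\limsup_k x_i(k)/k$.
A period $\lambda$ is \emph{sustainable} if some winning strategy keeps $x_i(k)-\lambda k$ bounded, for every $i$ and every scenario.

In a \emph{timer controller}, each controllable transition $i$ obeys one of the laws
\begin{equation}\label{eq:timer}
\begin{aligned}
x_i(k)&=\tau_i+\lambda_ik,\\
x_i(k)&=\tau_i+\min\bigl(x_c(k-m_i),\,x_a(k-m_i)+\vartheta_i\bigr).
\end{aligned}
\end{equation}
In the second law, $(a,c)$ is one uncertain place depending on $i$, and $m_i\in\Z$, $\tau_i\ge0$, $\vartheta_i>0$.
Firings of negative index are simulated by the controller with minimal durations, starting from a periodic trajectory.

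\begin{theorem}\label{th:main}
Consider a system as in Subsection~\ref{su:model}, with weights and shifts written in binary.
Its controllability can be decided in polynomial time.
If it is controllable, then:
\begin{enumerate}
\item[(i)] one can compute in polynomial time a winning timer controller that minimizes, among all winning strategies, the worst-case cycle time of every transition;
\item[(ii)] the sustainable periods form a closed, possibly empty interval, which is computable in polynomial time, and each of them is sustained by a timer controller.
\end{enumerate}
\end{theorem}

Components are combined in Subsection~\ref{su:final}.
Until then, \emph{the system has a single component and at least one uncontrollable transition}.

\subsection{Solution using two periodic trajectories}

Let $\req\subseteq F\subseteq\der$.
A \emph{pair for $F$} consists of a potential $f$ satisfying $F$ and the fast arcs, and a potential $s$ satisfying $F$ and the slow arcs.
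Its \emph{range} is $r=s-f$.
We require one of two alternatives.
Either the two periods are equal and $r\ge0$, and then we set $t_0=0$.
Or the period of $f$ is smaller than that of $s$, and then we set $t_0=-\infty$.

For every link, $f(C)=f(A_C)+l_C$ and $s(C)=s(A_C)+u_C$.
So fast arcs are $f$-tight, slow arcs are $s$-tight, and $r(C)=r(A_C)+\Delta_C$.
An $f$-tight walk is always understood to be fast, and an $s$-tight walk to be slow.

The \emph{height} of an arc or walk $e$ of weight $w$ from $P$ to $Q$ is
\[
h(e)=s(Q)-f(P)-w.
\]
We have
\begin{equation}\label{eq:slack}
w-f(Q)+f(P)=r(Q)-h(e),\qquad w-s(Q)+s(P)=r(P)-h(e).
\end{equation}
Hence $h(e)\le\min(r(P),r(Q))$ for $e\in F$.
Along an ordinary $f$-tight arc the range does not increase, and along an ordinary $s$-tight arc it does not decrease.
The height is unchanged by prefixing an $f$-tight walk or appending an $s$-tight walk.
In particular, Upper and Lower preserve it.

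\begin{definition}[Certificate]
A \emph{certificate} is a pair for $\req$ together with a translation-invariant choice of a link $c(P)$, the \emph{trigger} of $P$, for each event with $r(P)>t_0$, such that:
\begin{enumerate}
\item[(C1)] $r(A_{c(P)})<r(P)\le r(c(P))$, and $c(C)=C$ for every link $C$;
\item[(C2)] $f(P)\ge f(c(P))$;
\item[(C3)] $\kappa_t(P)=\kappa_t(Q)$ for every $e=(P,Q,w)\in\req$ and every real $t$ with $t_0\le t<h(e)$.
\end{enumerate}
Here $\kappa_t(P)$, for $t_0\le t<r(P)$, is the first link in the sequence $c(P),c(A_{c(P)}),\dots$ whose activation has range at most $t$.
\end{definition}

The ranges of the activations decrease strictly along this sequence.
If $t_0=0$, the sequence ends within $n$ steps.
Otherwise it becomes periodic, up to translation, within $n$ steps, and its ranges and indices tend to $-\infty$.
So $\kappa_t(P)$ is well defined and can be found by integer division.
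Two sequences that meet stay together, so it suffices to test (C3) for $t$ just below $h(e)$.
A certificate can therefore be checked in polynomial time.

\begin{proposition}\label{pr:controller}
A certificate yields a winning timer controller.
In every scenario, $f(P)\le x_P\le s(P)+\text{\normalfont const}$ for all events of non-negative index.
\end{proposition}
\begin{proof}
Set $d_C=l_C$ for links of negative index.
Say that $t$ is \emph{used} at $P$ if $t_0\le t<r(P)$ and $t-r(A_C)<d_C-l_C$ for $C=\kappa_t(P)$.
Let $x_P$ be $f(P)$ plus the total length of the set of values used at $P$.
No value is used below the least range of an activation of index $0$.
This gives the stated bounds.

By (C3), the same values below $h(e)$ are used at the two ends of an arc $e=(P,Q,w)\in\req$.
Hence $x_Q-x_P\le f(Q)-f(P)+r(Q)-h(e)=w$.

If $r(P)=t_0$, then $x_P=f(P)$.
Otherwise, with $C=c(P)$ and $A=A_C$,
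\[
x_P=f(P)-f(C)+x_A+\min\bigl(d_C,\ l_C+r(P)-r(A)\bigr).
\]
For $P=C$ this reads $x_C=x_A+d_C$.
For controllable $P$ it is the second law in~\eqref{eq:timer}, with $\tau_i\ge0$ by (C2).
The formula determines $x_P$ from $x_A$ and from what is known about $d_C$ at time $x_P$.
Only finitely many links in the trigger sequence have non-negative index, so causality follows by induction along it.
\end{proof}

\subsection{The algorithm}

We use three procedures.

\paragraph{$\Close(\gamma)$}
For each ordered pair of transitions, keep a list of at most two arcs with different shifts.
An arc is \emph{covered} if its list contains an arc of the same shift and no greater weight, or two arcs of no greater $\gamma$-weight.
An arc that is \emph{offered} is accepted if and only if it is not covered.
It then replaces the arc of the same shift if there is one, and otherwise, if the list is full, an arc of greatest $\gamma$-weight.
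Covered arcs stay covered.

First offer $\req$.
Then perform $2n^2+1$ rounds.
In each round, offer all arcs obtained by one rule from the arcs stored at the start of the round.
Return $\req$ together with the stored arcs.

\paragraph{$\Test(\gamma)$}
Look for a fast or slow circuit of negative $\gamma$-weight in $\Close(\gamma)$.
Answer \emph{high} if the circuit found has positive shift, \emph{low} if it does not, and \emph{feasible} if there is no such circuit.

\paragraph{$\Splice(F,\gamma)$}
Build a family $\mathcal L$ of fast walks of $F$ as follows.
\begin{itemize}
\item[-] \emph{Finite walks.}
Start with the empty walks.
Repeat $n$ times: extend the retained walks by at most one arc, and retain, for each pair of transitions, up to $8n+1$ walks of least $\gamma$-weight with distinct shifts.
Put the resulting walks and their suffixes in $\mathcal L$.
\item[-] \emph{Infinite walks.}
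Let $Z$ be an elementary fast circuit of positive shift and least ratio $\alpha_F$.
Let $f_F$ be the potential of period $\alpha_F$ given by the shortest $\alpha_F$-weights from a transition of $Z$.
Give each transition one incoming $f_F$-tight arc, so that these arcs form $Z$ and a forest rooted in $Z$.
Following them backwards gives an infinite walk into each event, with no repeated event.
Put these walks in $\mathcal L$.
\end{itemize}
Build a family $\mathcal U$ of slow walks symmetrically.
Here one takes prefixes, and infinite walks out of each event leading into a slow circuit of negative shift and greatest ratio $\beta_F$.
The potential $s_F$ is given by the opposites of the shortest $\beta_F$-weights to a transition of that circuit.

Reduce every walk $LeU$ with $e\in\req$, $L\in\mathcal L$, $U\in\mathcal U$, where $L$ and $U$ are not both infinite.
Return $F$ together with the last $2n+1$ arcs produced by each reduction (all of them, if there are fewer).

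\begin{algorithm}[t]\DontPrintSemicolon\small
\caption{Solve one component}\label{al:main}
$\varepsilon\leftarrow 1/(8n^2M^2)$\;
bisect $[0,2nW+1]$ to an interval $[\gamma_0,\gamma_1]$ of length at most $\varepsilon$, moving the left end exactly when $\Test$ answers \emph{low}\;
\If{$[\gamma_0,\gamma_1]$ contains a fraction $\beta$ of denominator at most $nM$ on which the test answers feasible}{
find the largest feasible value $\alpha$ by a second bisection and rounding ($\alpha=+\infty$ if $2nW+1$ is feasible)\;
\Return $\alpha,\beta$\;
}
\For{$\gamma\in\{\gamma_0\}\cup\{\gamma_0\pm2^j\varepsilon\mid j\ge0,\ 2^j\varepsilon\le2nW\}$}{
$F\leftarrow\Close(\gamma)$\;
repeat $7n^2$ times $F\leftarrow\Splice(F,\gamma)$\;
\lIf{$\alpha_F<\beta_F$ and $(f_F,s_F)$ gives a certificate}{\Return $\alpha_F,\beta_F$ and the certificate}
}
reject\;
\end{algorithm}

\medskip
Triggers are always obtained by the following \emph{trigger rule}.
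Follow an $f$-tight walk backwards from $P$ until an event of range smaller than $r(P)$ is met.
The arc leaving that event is fast, and $c(P)$ is its link.

\begin{theorem}\label{th:component}
If a system with one component is controllable, then Algorithm~\ref{al:main} returns, in polynomial time, numbers $\alpha,\beta$ with the following properties.
\begin{enumerate}
\item[(i)] Every winning strategy has $\limsup_k x_i(k)/k\le\alpha$ in the fast scenario and $\liminf_k x_i(k)/k\ge\beta$ in the slow scenario.
\item[(ii)] For each real $\lambda\in[\beta,\alpha]$ there is a certificate with both periods equal to $\lambda$.
It is computable in polynomial time if $\lambda$ is rational.
\item[(iii)] If $\alpha<\beta$, the algorithm returns a certificate with periods $\alpha$ and $\beta$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:machine}
A machine starts ($a$) and ends ($c$) a job of uncertain duration in $[1,3]$, and must restart within $y$ time units: $0\le x_a(k+1)-x_c(k)\le y$.
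Here $\alpha=1+y$ and $\beta=3$.
For $y\ge2$, the sustainable periods are $[3,1+y]$.
For $y=1$ there are none, but
\[
x_a(k+1)=1+\min\bigl(x_c(k),\,x_a(k)+2\bigr)
\]
is winning, with worst-case cycle time $3$.

Keep $y=1$ and add a place with $m\ge1$ tokens requiring $x_c(k+m)\ge x_c(k)+2m$.
The slow scenario alone still admits period $3$.
However, the next $m$ jobs might all be short, so the machine must always idle for a full time unit, and $\beta=4$.
Deriving this step by step takes $m$ applications of Lower, which is exponential in the size of the input.

Finally, require a new controllable transition to fire between $4$ and $5$ time units before $c$.
Every scenario remains consistent, but the system is not controllable.
\end{example}

\section{Correctness of the algorithm}\label{se:correct}

Until Subsection~\ref{su:final}, the system is assumed to be controllable.

We first sketch the proof.
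Subsection~\ref{su:periods} defines $\alpha$ and $\beta$ by two NCPs on $\der$.
Subsection~\ref{su:tight} makes $f$ as late and $s$ as early as possible.
At each height, every event is then attached to exactly one link, because two different links could be reduced against each other.
This gives the certificates and settles the case $\beta\le\alpha$.
If $\alpha<\beta$, part of each delay is passed on forever, along a single chain of links that we call the spine.
Subsection~\ref{su:spine} describes the spine, and Subsection~\ref{su:splice} shows that $\Splice$ recovers it.

\subsection{Propositions on periods}\label{su:periods}

By Lemma~\ref{le:sound}, no fast or slow circuit of $\der$ has zero shift and negative weight.

\begin{lemma}\label{le:finite}
A potential satisfies $\der$ if it satisfies the finitely many derivable arcs with $|w|\le2W$ and $|m|\le M$.
\end{lemma}
\begin{proof}
Call a derivable arc \emph{light} if $|w|\le2W$.
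We show by induction that every derivable arc is a sum of light ones.
Write the premise of Upper or Lower as such a sum.
For Upper, apply the rule to the shortest suffix of weight greater than $\Delta_C$.
For Lower, apply it to the shortest prefix of negative weight; if there is none, then $0\le\delta\le W$ and we apply it to the whole premise.
In each case the new arc is light.

Two events $P,Q$ with shift $m<-M$ are joined by a walk of $\req$ of weight at most $4nW-|m|<-2W$.
Indeed, one can go from $P$ to an activation, descend by arcs $(A+1,A,-1)$, and go on to $Q$.
So a light arc with $m<-M$ is redundant, and a light arc with $m>M$ would close a negative circuit of zero shift.
\end{proof}

Let $\Lambda_f$ and $\Lambda_s$ be the intervals of Proposition~\ref{pr:ncp} for $\der$ with the fast arcs and for $\der$ with the slow arcs.
Both lie in $[1,+\infty)$.
Define
\[
\alpha=\sup\Lambda_f,\qquad\beta=\min\Lambda_s .
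\]

\begin{lemma}\label{le:periods}
The intervals $\Lambda_f,\Lambda_s$ are nonempty, and Theorem~\ref{th:component}(i) holds for these $\alpha,\beta$.
Moreover, $\min\Lambda_f\le\beta$ and $\alpha\le\sup\Lambda_s$, so $\Lambda_f\cap\Lambda_s=[\beta,\alpha]$.
When finite, $\alpha$ and $\beta$ are at most $2nW$ and have denominator at most $nM$.
\end{lemma}
\begin{proof}
Take a winning strategy in the fast scenario.
The upper and lower limits of $x_i(k)/k$ do not depend on $i$, as there is a single component.
A fast circuit through $i$ gives $x_i(k+m)\le x_i(k)+w$ for large $k$.
So the upper limit is at most $w/m$ if $m>0$, and the lower limit is at least $w/m$ if $m<0$.
The same holds for slow circuits in the slow scenario.
This proves the first sentence.

A fast circuit attaining $\min\Lambda_f$ has negative weight.
Rotate it so that all its nonempty suffixes are negative.
Lower then erases its marks from right to left, leaving an ordinary circuit of the same ratio.
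Hence $\min\Lambda_f\le\beta$.
Similarly, a slow circuit attaining $\sup\Lambda_s$ can be rotated so that all its nonempty prefixes are positive, and Upper erases its marks from left to right.
The numerical bounds follow from Lemma~\ref{le:finite}.
\end{proof}

\begin{lemma}\label{le:stable}
If $\Test(\gamma)$ answers \emph{feasible}, then the last round of $\Close(\gamma)$ accepts no arc.
Consequently, sums of covered arcs are covered.
\end{lemma}
\begin{proof}
Take a pair for $\Close(\gamma)$ with both periods equal to $\gamma$.
It satisfies all covered arcs, hence all arcs ever stored.
By~\eqref{eq:slack}, the height of a sum is at most the height of either premise, and the other rules preserve height.

An arc accepted in a round after the first has a premise accepted in the previous round, since otherwise it would have been offered before.
An arc accepted in the last round therefore ends a chain of $2n^2+1$ accepted arcs of non-increasing height.
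Three of them join the same pair of transitions, and their $\gamma$-weights are non-decreasing.
The second was not covered, so the first two have different shifts.
But then the third was covered, a contradiction.

A sum of two covered arcs is dominated by a sum of stored arcs with the same shift, or in $\gamma$-weight by two such sums with different shifts.
These sums were offered in the last round, so it is covered.
\end{proof}

\subsection{Propositions on tight pairs}\label{su:tight}

Consider a pair for $F$, and let $t_0\le t<r(P)$.
An \emph{entering walk} for $(P,t)$ is an $f$-tight walk of $F$ to $P$ in which only the first event has range at most $t$.
Its first arc is necessarily fast.
A \emph{leaving walk} for $(P,t)$ is an $s$-tight walk of $F$ from $P$ in which only the last event has range at most $t$.
Its last arc is slow.
The link of that first or last arc is called the link of the walk.
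The pair is \emph{tight} if entering and leaving walks exist for all $(P,t)$.

Tight pairs exist in the two cases that we need.
\begin{itemize}
\item[-] \emph{Equal periods.}
Given a pair with equal periods, replace $f$ by the greatest admissible potential below $s$.
Then replace $s$ by the least admissible potential above the new $f$.
These are two shortest path computations.
Afterwards, every event has an $f$-tight walk from, and an $s$-tight walk to, an event of range $0$.
\item[-] \emph{$F=\der$ and $\alpha<\beta$.}
Take $f_F$ and $s_F$ as in $\Splice$, which is possible by Lemma~\ref{le:finite}.
Along their infinite tight walks the index, and hence the range, tends to $-\infty$.
\end{itemize}

\begin{lemma}\label{le:unique}
Consider a tight pair for $F$.
Suppose either that $F=\der$, or that $F=\Close(\gamma)$ and both periods equal $\gamma$.
Then all entering and leaving walks for $(P,t)$ have the same link, denoted $\kappa_t(P)$.
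Moreover, $\kappa_t(P)=\kappa_t(Q)$ whenever $e=(P,Q,w)\in F$ and $t_0\le t<h(e)$.
\end{lemma}
\begin{proof}
Otherwise, for some $t$, there is a walk $LNU$ with the following properties:
$L$ is an entering walk with link $C$, $U$ is a leaving walk with link $C'\ne C$, and $N$ is a possibly empty walk of derivable arcs (covered arcs, in the second case) with $h(N)>t$.
An empty walk at $P$ has height $r(P)$.
Choose such a walk with the fewest marks.

Let $D$ be the link of the last fast arc and $D'$ that of the first slow arc.
Enlarge $N$, without changing its height, so that it leads from $D$ to $D'$.
If $N$ is nonempty, we may assume that it is a single arc of $F$.
This is clear for $F=\der$.
In the second case, the sum of $N$ is covered by Lemma~\ref{le:stable}.
So we may replace it by a stored arc of no smaller height, and translate $U$ accordingly; translation does not change ranges here.
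If the shift cannot be kept, two different shifts are available, and one of them keeps $C\ne C'$.

The marks of $C$ and $C'$ at the two ends are the only ones whose activation has range at most $t$.
Suppose that $D=D'$.
Then neither of its two marks is at an end, since $C\ne C'$.
Deleting the part of the walk from $A_D$ to $A_D$ leaves a counterexample with empty $N$ and fewer marks.

Suppose that $D\ne D'$.
One reduction step produces an arc of height greater than $t$, which is covered in the second case.
Both its ends have range greater than $t$, so the erased mark was not at an end of the walk.
Again we obtain a counterexample with fewer marks.
\end{proof}

\begin{proposition}\label{pr:certificate}
Under the hypotheses of Lemma~\ref{le:unique}, the trigger rule gives a certificate.
\end{proposition}
\begin{proof}
Let $C=c(P)$ and $A=A_C$.
The walk from $A$ to $P$ found by the rule is an entering walk for all $t\in[r(A),r(P))$.
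For smaller $t$, it can be prefixed by an entering walk for $(A,t)$.
So the two definitions of $\kappa_t$ agree, and (C1) and (C3) follow from Lemma~\ref{le:unique}.

Suppose that $f(P)<f(C)$.
Let $R$ be the first event after $C$ on this walk with $f(R)<f(C)$.
The weight from the head of each earlier fast arc to $R$ is negative.
So Lower erases these arcs from right to left, and $(A,R,f(R)-f(A))$ is derivable.
Since $\kappa_{r(A)}(R)=C$, there is an $s$-tight walk from $R$ to $A$.
Together they form a slow circuit of zero shift and weight $r(A)-r(R)<0$, which is impossible.
This proves (C2).
\end{proof}

\begin{proposition}\label{pr:test}
The answers \emph{low}, \emph{high} and \emph{feasible} of $\Test(\gamma)$ imply, respectively, $\gamma<\beta$, $\gamma>\alpha$ and $\beta\le\gamma\le\alpha$.
Theorem~\ref{th:component} holds if $\beta\le\alpha$.
If $\alpha<\beta$, the ``for'' loop is reached, and one of its values is $\gamma=\alpha+\theta(\beta-\alpha)$ with $1/8\le\theta\le7/8$.
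\end{proposition}
\begin{proof}
The first two implications follow from Lemma~\ref{le:periods}.
If the answer is \emph{feasible}, Proposition~\ref{pr:certificate} gives, in polynomial time, a certificate with both periods equal to $\gamma$.
Then $\beta\le\gamma\le\alpha$ by Proposition~\ref{pr:controller} and Lemma~\ref{le:periods}.

If $\beta\le\alpha$, the three conclusions exclude each other.
Distinct fractions of denominator at most $nM$ differ by at least $8\varepsilon$, so the bisections find $\beta$ and $\alpha$.
Every $\lambda\in[\beta,\alpha]$ is answered \emph{feasible}, which gives (ii).

If $\alpha<\beta$, no answer is \emph{feasible}, so $\alpha-\varepsilon<\gamma_0<\beta$.
Let $2^j\varepsilon$ lie between $(\beta-\alpha)/4$ and $(\beta-\alpha)/2$.
As $\varepsilon\le(\beta-\alpha)/8$, one of $\gamma_0$ and $\gamma_0\pm2^j\varepsilon$ is as claimed.
\end{proof}

\subsection{Propositions on the spine}\label{su:spine}

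In this subsection and the next, $g=\beta-\alpha>0$, and $\gamma,\theta$ are as in Proposition~\ref{pr:test}.
We fix a tight pair $(f,s)$ for $\der$ with periods $\alpha,\beta$.
The algorithm does not know this pair; we shall show that it finds it.

If $\kappa_t(P)=C$, then $\kappa_{t'}(P)=\kappa_{t'}(C)$ for all $t'\le t$.
Also, $\kappa_t(P)$ is a right-continuous step function of $t$, and $\kappa_{t+g}(P+1)=\kappa_t(P)+1$.
Let
\[
\mu(P,Q)=\sup\{t<\min(r(P),r(Q))\mid\kappa_t(P)=\kappa_t(Q)\}.
\]
Then $\mu(P,R)\ge\min(\mu(P,Q),\mu(Q,R))$ and $\mu(A_C,C)=r(A_C)$.
Every derivable arc $e$ from $P$ to $Q$ has $h(e)\le\mu(P,Q)$.
We call $e$ \emph{exact} if equality holds.
Ordinary tight arcs and the two ordinary arcs of a link are exact.

All events are connected by arcs of $\req$ if directions are ignored, so $\mu$ is finite.
Since $\mu(P+k,Q+k)=\mu(P,Q)+gk$, the link
\[
\sigma_t=\kappa_t(P+k)\qquad(k\text{ large})
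\]
depends neither on $k$ nor on $P$, and $\sigma_{t+g}=\sigma_t+1$.
The links $\sigma_t$ form the \emph{spine}.
Enumerate them as $C_i$, $i\in\Z$, with activations $A_i$, so that $\sigma_t=C_i$ for $z_{i-1}\le t<z_i$.
Then $r(A_i)=z_{i-1}$ and $z_i-z_{i-1}\le g$.

The \emph{level} of an event is
\[
z(P)=\sup\{t<r(P)\mid\kappa_t(P)=\sigma_t\}.
\]
The following facts are immediate from the definitions.
\begin{enumerate}
\item[(Z1)] $z(P+1)=z(P)+g$, $z(A_i)=z_{i-1}$ and $z(C_i)=z_i$.
A link outside the spine has the same level as its activation.
\item[(Z2)] $\mu(P,Q)\ge\min(z(P),z(Q))$.
If the inequality is strict, then $z(P)=z(Q)$; in this case we say that $P,Q$, and any arc between them, are \emph{tied}.
\item[(Z3)] If $\mu(P,Q)=r(Q)$, then $z(Q)\le z(P)$.
So along an $f$-tight walk the level increases only at fast arcs of the spine.
Along an $s$-tight walk it decreases only at slow arcs of the spine.
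\end{enumerate}
Let $\base(P)=P$ if $r(P)=z(P)$.
Otherwise let $\base(P)$ be the activation of $\kappa_{z(P)}(P)$.
In both cases, $r(\base(P))\le z(P)$.

\begin{lemma}\label{le:exact}
Suppose that a rule derives an exact arc from derivable premises.
Then the premises are exact, and they are tied if the conclusion is tied.
For Sum, $z(Q)$ lies between $z(P)$ and $z(R)$.
For Upper or Lower at a spine link $C_i$, the end of the conclusion other than $A_i$ has level at most $z(A_i)$.
\end{lemma}
\begin{proof}
For Sum, let $\mu_1=\mu(P,Q)$ and $\mu_2=\mu(Q,R)$, and let $h_1,h_2$ be the heights of the premises.
The height of the conclusion is
\[
h_1+h_2-r(Q)\le\mu_1+\mu_2-r(Q)\le\min(\mu_1,\mu_2)\le\mu(P,R).
\]
Equality throughout shows that the premises are exact, that $\max(\mu_1,\mu_2)=r(Q)$, and that $\min(\mu_1,\mu_2)=\mu(P,R)$.
The second fact and (Z3) give $z(Q)\le\max(z(P),z(R))$.
The third and (Z2) give $z(Q)\ge\min(z(P),z(R))$, as well as the claim on ties.

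For Upper or Lower at a link $C$ with activation $A$, let $X$ be the other end.
Suppose that $\mu(X,C)>r(A)$.
Then $C$ is in the trigger sequence of $X$, so $f(X)\ge f(C)$ by (C2).
We derive a contradiction in each case.
\begin{itemize}
\item[-] For Upper, the height is $s(C)-f(X)-\delta<r(C)-\Delta_C=r(A)=\mu(X,A)$.
So the conclusion is not exact.
\item[-] For Lower with $\delta<0$, the potential $f$ violates the premise.
\item[-] For Lower with a link $X\ne C$, the link $C$ is in the trigger sequence of $A_X$.
So $f(A_X)\ge f(C)$ and $\mu(X,C)\le r(A_X)$.
But the premise has height at least $s(X)-f(A_X)-\Delta_X=r(A_X)+l_X$.
\end{itemize}
Thus $\mu(X,C)\le r(A)$, and so $\mu(X,C)=\mu(X,A)$.
As the rule preserves height, the premise is exact.
If the conclusion is tied, then $r(A)>z(A)$; so $C$ is outside the spine, and the premise is tied by (Z1).
If $C=C_i$, then $\mu(X,C_i)\le z_{i-1}<z(C_i)$, and (Z2) gives $z(X)\le z_{i-1}$.
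\end{proof}

\begin{lemma}\label{le:tied}
$\Close(\gamma)$ contains all exact tied arcs.
\end{lemma}
\begin{proof}
Let $e$ be an exact tied arc from $P$ to $Q$.
For $m\ne0$, we have $\mu(P,Q+m)=z(P)+\min(0,gm)$.
So the $\gamma$-weight of any derivable arc from $P$ to $Q+m$ exceeds that of $e$ by at least
\[
(\beta-\gamma)m-\min(0,gm)+\mu(P,Q)-z(P)>0.
\]
Hence, once offered, $e$ is stored forever.
There are at most $n^2$ classes of such arcs.
By Lemma~\ref{le:exact}, a missing one with the shortest derivation has all its premises stored, so it is added in the next round.
\end{proof}

\subsection{Propositions on splicing}\label{su:splice}

Let $F$ be the current set in the ``for'' loop.
Write $P\tof Q$ if $F$ has an $f$-tight walk from $P$ to $Q$, and $P\tos Q$ if it has an $s$-tight one.
We say that \emph{fast junction $j$ is known} if $A_j\tof A_{j+1}$, and that \emph{slow junction $j$ is known} if $A_{j+1}\tos A_j$.

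From here on, the arguments are invariant under reversing all arcs and exchanging $f$ with $-s$, fast with slow, Lower with Upper, and $\mathcal L$ with $\mathcal U$.
This exchange preserves $r,h,\mu$ and $z$, and the numerical conditions of the rules are no longer used.
Each statement thus has a \emph{dual}, with the same proof.

Note that $\alpha_F=\alpha$ holds exactly when $F$ has an $f$-tight circuit of positive shift.
By (Z3), repeating such a circuit traverses the whole spine in order.
So $\alpha_F=\alpha$ if and only if all fast junctions are known.

\begin{lemma}\label{le:available}
\begin{enumerate}
\item[(a)] For every $P$, the family $\mathcal L$ contains a finite $f$-tight walk from $\base(P)$ to $P$, which is empty or is an entering walk for $(P,z(P))$.
\item[(b)] Let $A_i\tof P$ with $z(P)>z(A_i)$.
If $\alpha_F\ne\alpha$, then $z(P)\le z(A_i)+g$, and $\mathcal L$ contains an entering walk for $(P,z(A_i))$.
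If $\alpha_F=\alpha$, then the infinite walk of $\mathcal L$ into $P$ is $f$-tight and ends with such an entering walk.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show the following.
If $F$ has an $f$-tight walk $L$ from $S$ to $P$ with at most $n$ arcs, and $z(S)\le z(P)$, then $\mathcal L$ contains an $f$-tight walk with the same ends.

Let $L'$ be any fast walk with at most $n$ arcs from $S+m$ to $P$, and let $\eta\ge0$ be its total slack with respect to $f$.
Its $\gamma$-weight exceeds that of $L$ by $\eta+\theta gm$.
By~\eqref{eq:slack} and (Z2), an ordinary arc raises the level by at most its slack.
A fast arc raises it by at most $g$.
Hence $\eta\ge-gm-ng$.
So $L'$ can be as light as $L$ only if $m\le0$ and $(1-\theta)|m|\le n$, which leaves at most $8n+1$ shifts.
Suppose that at some step no retained walk had the shift of the corresponding prefix of $L$ and no greater weight.
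Then $8n+1$ other shifts would be at least as light as that prefix.
Appending the rest of $L$ would give $8n+2$ shifts in all, a contradiction.

For (a), take an entering walk of $\der$ for $(P,z(P))$ without repeated events.
All its events but the first are tied to each other, so it has at most $n$ arcs.
Its ordinary arcs belong to $F$ by Lemma~\ref{le:tied}.
Apply the statement above and take a suffix.

For (b), $F$ has an entering walk for $(P,z(A_i))$ without repeated events.
It starts at $A_i$, and its other events have level greater than $z(A_i)$.
If one of them has level greater than $z(A_i)+g$, then the walk passes through $A_i+1$, so $\alpha_F=\alpha$.
Otherwise it has at most $n$ arcs, and we conclude as before.
If $\alpha_F=\alpha$, the circuit $Z$ is $f$-tight and its repetition passes through $A_i$.
So the shortest walks from $Z$ to $P$ are $f$-tight.
\end{proof}

Call \emph{facts} the relations $A_i\tof P$ and $P\tos A_i$ with $z(P)>z(A_i)$.
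While $\alpha_F\ne\alpha$, there are at most $n^2$ classes of facts of the first kind, by Lemma~\ref{le:available}(b).
Once $\alpha_F=\alpha$, whether such a fact holds depends only on the transition of $P$.
The same is true for the second kind.
So the set of facts grows at most $2(n^2+n+1)$ times, and \emph{one of the $7n^2$ calls of $\Splice$ adds no fact}.
Fix $F$ as the input of that call.

We shall use the following observation.
Let $L$ be an $f$-tight walk starting at $S$ and $U$ an $s$-tight walk ending at $T$, both finite, with no link marked in both.
The reduction turns $LeU$ into a fast walk or a slow walk, of height $h(e)$.
By~\eqref{eq:slack}, the first case requires $h(e)\le r(T)$ and the second requires $h(e)\le r(S)$, with equality exactly when the walk is tight.
Therefore:
\begin{equation}\label{eq:splice}
\begin{aligned}
r(S)<h(e)=r(T)&\ \Longrightarrow\ \text{the result is $f$-tight, and a fast mark remains};\\
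r(T)<h(e)=r(S)&\ \Longrightarrow\ \text{the result is $s$-tight, and a slow mark remains}.
\end{aligned}
\end{equation}
The only new arc in the result is the last one produced.

A \emph{descent} is a walk of exact arcs of $\req$ along which the level does not increase.

\begin{lemma}\label{le:propagate}
If $A_i\tof P$, and there is a descent from $P$ to $Q$ with $z(Q)>z(A_i)$, then $A_i\tof Q$.
\end{lemma}
\begin{proof}
It suffices to treat a single arc $e$.
We have $h(e)=\mu(P,Q)\ge z(Q)$.
If $r(Q)=z(Q)$, then $e$ is $f$-tight and we are done.
Otherwise let $C=\kappa_{z(Q)}(Q)$ and $T=A_C=\base(Q)$.
By Lemma~\ref{le:available}(a), it is enough to show that $A_i\tof T$.
Let $L$ be the entering walk from $A_i$ to $P$ given by Lemma~\ref{le:available}(b).

If $r(T)<h(e)$, then $\kappa_t(P)=\kappa_t(Q)=C$ for $t=\max(r(A_i),r(T))$.
So $L$ passes through $T$.

Otherwise $r(T)=h(e)=z(Q)>r(A_i)$.
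Let $U\in\mathcal U$ be a leaving walk for $(Q,z(Q))$, given by the dual of Lemma~\ref{le:available}(a).
If a link $D$ is marked in both $L$ and $U$, then $\kappa_{z(Q)}(D)=C$, and again $L$ passes through $T$.
If not, by~\eqref{eq:splice} the reduction of $LeU$ gives an $f$-tight walk from $A_i$ to $T$.
It ends before the marks of $L$ are exhausted, so it is the same if $L$ is the end of an infinite walk.
Thus the call of $\Splice$ establishes the fact $A_i\tof T$, which must therefore hold already.
\end{proof}

To obtain descents, we \emph{unfold} derivations.
The \emph{rank} of a derivable arc is the least number of rule applications needed to derive it.
Take an exact arc that does not increase the level, and replace it recursively according to a shortest derivation:
\begin{itemize}
\item[-] a conclusion of Sum, by its two premises;
\item[-] a conclusion of Upper or Lower at a link outside the spine, by its premise and an ordinary arc of that link;
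\item[-] a conclusion of Lower at a spine link, by the fast arc of the link and the premise.
\end{itemize}
Arcs of $\req$ and conclusions of Upper at spine links are kept.
By Lemma~\ref{le:exact}, every ordinary arc that appears is exact and does not increase the level.
No event that appears has a lower level than the head of the initial arc.
The final walk consists of:
\begin{enumerate}
\item[(1)] exact arcs of $\req$;
\item[(2)] fast arcs of the spine;
\item[(3)] exact arcs that end at some $A_i$ and keep the level constant.
\end{enumerate}

\begin{lemma}\label{le:junctions}
All junctions are known, and all facts hold.
\end{lemma}
\begin{proof}
Consider any walk along which the level increases only at fast arcs of the spine.
Suppose that it starts at level at most $z_{i-1}$ and visits $A_{i+1}$.
Between its first visit to $A_{i+1}$ and the last previous use of the fast arc of $C_i$, it stays at level $z_i$.
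We call this part its \emph{$i$-th landing}.

Define the rank of fast junction $j$ as the least $\rho$ such that some walk from $C_j$ to $A_{j+1}$ stays at level $z_j$ and consists of exact arcs of rank at most $\rho$.
Such walks exist: take the $j$-th landing of an $f$-tight walk of $\der$, and replace its fast arcs by ordinary ones.
The rank of slow junction $j$ is defined dually, with walks from $A_{j+1}$ to $C_j$.

Suppose that some junction is unknown, and choose one of least rank $\rho$.
By duality, we may assume that it is slow junction $j$.
Unfold a walk from $A_{j+1}$ to $C_j$ that attains $\rho$.
Let $S$ be the head of the last arc of type (2) or (3), or $S=A_{j+1}$ if there is none.
Then $S$ is $A_k$ or $C_k$ for some $k>j$, and the rest of the walk is a descent from $S$ to $C_j$.

For $j<i<k$, the unfolded walk has an $i$-th landing.
Its arcs lie at level $z_i\ne z_j$, so they were not in the walk before unfolding.
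Hence their rank is less than $\rho$, and fast junction $i$ is known.
It follows that $A_{j+1}\tof S$.

Let $X$ be the first event of level $z_j$ on the descent.
From $X$ to $C_j$ the level is constant, and $C_j\tos A_j$.
The dual of Lemma~\ref{le:propagate} gives $X\tos A_j$.
If $X=S$, then $X=A_{j+1}$ and the junction is known.
So $X$ is reached by an arc $e$ of the descent, from an event $Y$ with $z(Y)>z_j$.
We have $h(e)=z_j$, and $A_{j+1}\tof Y$ by Lemma~\ref{le:propagate}.

Let $L$ be the entering walk from $A_{j+1}$ to $Y$ given by Lemma~\ref{le:available}(b).
Its links have level greater than $z_j$.
Since slow junction $j$ is unknown, the dual statement gives a finite leaving walk $U\in\mathcal U$ from $X$ to $A_j$.
This walk avoids $A_{j+1}$, so by (Z3) its links have level $z_j$.
We have $r(A_j)<h(e)=r(A_{j+1})$.
By~\eqref{eq:splice}, the reduction of $LeU$ gives an $s$-tight walk from $A_{j+1}$ to $A_j$.

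We must check that $\Splice$ keeps the last arc of this reduction.
This is clear if $L\in\mathcal L$.
If $L$ is the end of an infinite walk, the reduction may go on.
It cannot erase the fast arc of $C_j$, since this would give an arc of height $z_j>r(A_j)$ out of $A_j$.
The $j$-th landing of the infinite walk has fewer than $n$ arcs, because its events are distinct and have the same level.
The walk $U$ has at most $n$ marks.
So at most $2n$ further steps occur, and the arc is kept.
Thus $A_{j+1}\tos A_j$ holds already, a contradiction.

Finally, let $z(P)>z(A_i)$.
Take an entering walk of $\der$ for $(P,z(A_i))$, replace its fast arcs outside the spine by ordinary ones, and unfold it.
The result ends with a descent from some $A_k$ or $C_k$ of level greater than $z(A_i)$.
Since all junctions are known, Lemma~\ref{le:propagate} gives $A_i\tof P$.
Dually, $P\tos A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:component}]
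By Proposition~\ref{pr:test}, only the case $\alpha<\beta$ remains.
For the value $\gamma$ fixed above, Lemma~\ref{le:junctions} shows that, after the last call of $\Splice$, we have $\alpha_F=\alpha$ and $\beta_F=\beta$.
It also shows that $f_F$ and $s_F$ differ from $f$ and $s$ by constants.
So they give a certificate by Proposition~\ref{pr:certificate}.
If an earlier value of $\gamma$ already gives a certificate, its periods are also $\alpha$ and $\beta$.
Indeed, $F\subseteq\der$ gives $\alpha_F\ge\alpha$ and $\beta_F\le\beta$, and Proposition~\ref{pr:controller} with Lemma~\ref{le:periods} gives the reverse inequalities.

It remains to bound the running time.
Each round of $\Close$ increases the bit size of the arcs by a constant.
Each call of $\Splice$ performs polynomially many reductions, and only those with an infinite walk can be long.
Suppose that $L$ is infinite; the other case is symmetric.
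The reduction has at most $n$ phases, one for each slow mark.
Within a phase, $C'$ is fixed, and $\delta$ grows by the weight of $Z$ with each further turn around $Z$.
Since $\alpha_F\ge1$, that weight is at least the shift of $Z$, which is positive.
So the first position where $\delta>\Delta_{C'}$ or $C=C'$ is found with $O(n)$ integer divisions, and the last $2n+1$ arcs can be written down directly.

The weight, and hence the shift, accumulated by full turns in a phase is at most the initial $|\delta|$ plus $W$ plus the weight of $Z$.
Thus each call multiplies the largest absolute weight or shift by at most a polynomial in $n$.
All numbers therefore have polynomial bit size.
\end{proof}

\subsection{Proof of the main theorem}\label{su:final}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that the system is controllable.
Each link lies in the same component as its activation.
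Fixing the durations outside a component $K$ turns a winning strategy into one for $K$.
So Theorem~\ref{th:component} gives numbers $\alpha_K,\beta_K$.
If $K$ has no links, we use instead the ends $\beta_K\le\alpha_K$ of the interval of Proposition~\ref{pr:ncp}, with certificates $f=s$; property (i) holds by the first paragraph of the proof of Lemma~\ref{le:periods}.

Write $K\to K'$ if $K\neq K'$ and $\req$ has a walk from $K$ to $K'$.
Such a walk bounds the firing times in $K$ from below by those in $K'$, up to a fixed shift and a constant.
Taking the scenario that is fast in $K$ and slow in $K'$, we obtain
\begin{equation}\label{eq:cross}
\beta_{K'}\le\alpha_K\qquad\text{whenever }K\to K'.
\end{equation}
Let $\lambda_K$ be the maximum of $\beta_K$ and of all $\beta_{K'}$ with $K\to K'$.
The slow scenario shows that, under any winning strategy, the transitions of $K$ have worst-case cycle time at least $\lambda_K$.

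If $\beta_K\le\alpha_K$, then $\lambda_K\in[\beta_K,\alpha_K]$ by~\eqref{eq:cross}, and we take a certificate for $K$ with both periods equal to $\lambda_K$.
Otherwise $\lambda_K=\beta_K$, and we take the certificate with periods $\alpha_K,\beta_K$.
In both cases, the period of $s$ in $K$ is $\lambda_K$, and the period of $f$ in $K$ is at least $\lambda_{K'}$ whenever $K\to K'$.

Process the components so that $K'$ comes before $K$ whenever $K\to K'$.
Add a sufficiently large constant to both potentials of $K$.
By the bounds of Proposition~\ref{pr:controller}, all arcs leaving $K$ then hold in every scenario.
The constants have polynomial size.
We obtain a winning timer controller with worst-case cycle times $\lambda_K$, which proves (i).

A sustainable period belongs to every interval $[\beta_K,\alpha_K]$, by Theorem~\ref{th:component}(i).
Conversely, if $\lambda$ belongs to all of them, the same construction works with both periods equal to $\lambda$ in every component.
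So the sustainable periods form the interval $\bigcap_K[\beta_K,\alpha_K]$, which proves (ii).

To decide controllability, run this construction on an arbitrary input for the polynomial time that suffices in the controllable case.
Then check the certificates and the inequalities between their periods.
Accept if all checks succeed.
Reject if a check fails, a step is undefined, or the time runs out.
A controllable system is accepted by the above, and an accepted system is controllable by Proposition~\ref{pr:controller}.
\end{proof}

\section{Conclusions}\label{se:concl}

We have shown that, in the model of Subsection~\ref{su:model}, controllability of P-TEGs with uncertain sojourn times is decidable in polynomial time for arbitrary initial markings, and that timer controllers attain the optimal worst-case cycle times.
Without uncertainty, a component is described by one periodic trajectory and by the interval that solves the NCP.
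With uncertainty, it is described by two periodic trajectories and two numbers $\alpha,\beta$.
If $\beta\le\alpha$, these numbers delimit the sustainable periods.
If $\alpha<\beta$, the plant can still run forever, but its pace is partly set by the environment.

Two questions remain open.
Our algorithm uses bisection and integer division, and we do not know whether the problem can be solved in strongly polynomial time.
Moreover, the start-up of the controller relies on loose initial conditions.
Under strict initial conditions, periodic trajectories are not sufficient even without uncertainty~\cite{ZR}, so a different certificate would be needed.

\end{document}
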